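# Expressivity Theory for Narrow Random Networks Tuned Only Through Normalization Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with frozen random weights can still be adapted by tuning the gains and shifts of its normalization layers. Such a network is known to reproduce any ReLU network of width $d$ if it has width $d^2$, or if it is narrower and has skip connections. We show that neither is needed. Almost surely, a plain frozen network of any width $d\le w\le d^2$ reproduces every target exactly, with $O(d^2/w)$ layers per target layer. Both the minimal width and the order of the depth are optimal. We also determine what changes at finite precision. For Gaussian weights and gains with $O(\log d)$ bits, the width needed to realize all linear layers is $d^{3/2}$, up to a factor $\sqrt{\log d}$ on either side, and extra depth cannot lower it. Our constructions use a scale that leaves the network function unchanged but makes one part of its tangent kernel dominant.

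## 1. Introduction

A normalization layer equips each unit with a trainable gain and shift. These parameters are few, yet training them alone on top of random weights gives surprisingly accurate networks (Frankle et al., 2021). We study the networks obtained by composing layers

$$\mathbf h\mapsto\sigma\big(\mathrm{diag}(\mathbf g)\,W\mathbf h+\boldsymbol\beta\big),\qquad \sigma(s)=\max\{s,0\},\tag{1.1}$$

where $W$ is random and frozen and only $\mathbf g,\boldsymbol\beta$ are tuned.

Giannou, Rajput and Papailiopoulos (2023) proved that such a network of width $d^2$ reproduces any ReLU network of width $d$. They also showed how to exchange width for depth when skip connections are added. This leaves open whether the plain architecture (1.1) permits the exchange. Without skip connections the gains of different layers multiply, and matching a target means solving $d^2$ polynomial equations of high degree over the reals. Counting parameters does not decide whether a solution exists.

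Our starting point is the analysis of Weight Normalization by Dukler, Gu and Montúfar (2020). They observe that a scale $\alpha$ which does not affect the network function splits its tangent kernel as $V/\alpha^2+G$. Either part, once it dominates and stays positive definite, drives the error to zero. We create such a scale inside a frozen network by tuning one layer to annihilate a few of its inputs. The gains on those inputs then have no effect on the function, and enlarging them gives complete control of a few columns of the layer.

Our contributions are as follows.

- We reduce the width needed without skip connections from $d^2$ to $d$, using $O(d^2)$ gains per target layer at every width in between (Theorem 4.1).
- We prove that with Gaussian weights and $b$-bit gains, even the identity requires $bw^2\gtrsim d^3$, at every depth (Theorem 4.2).
- We show that width $O(d^{3/2}\sqrt{\log d})$ suffices at logarithmic precision, so the exponent $3/2$ is sharp (Theorem 4.3).

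Section 2 describes the model and Section 3 derives the kernel decomposition. Section 4 states the main results and outlines their proofs. Sections 5 and 6 cover related work and limitations. Full proofs are in the Appendix.

## 2. Frozen Networks with Normalization Layers

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|\cdot\|_2$ for the spectral norm, and $\mathrm{cond}$ for the ratio of the extreme singular values. The letters $c,C$ denote positive absolute constants that may change from line to line. We assume $d\ge2$.

**Normalization procedure.** Weight Normalization divides each row of $W$ by its norm. Batch Normalization at inference subtracts a stored mean and divides by a stored standard deviation. We absorb these constants into $\mathbf g$ and $\boldsymbol\beta$, which gives (1.1). Statements about precision refer to the resulting gains.

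**Problem setup.** On a bounded domain, large shifts keep all units active. The central object is therefore the linear part

$$M(\mathbf g)=W_LD_LW_{L-1}\cdots W_1D_1W_0,\qquad D_l=\mathrm{diag}(\mathbf g_l).\tag{2.1}$$

Here $W_0\in\mathbb R^{w\times d}$, $W_L\in\mathbb R^{d\times w}$, and the other matrices are $w\times w$. We ask when $M$ maps onto $\mathbb R^{d\times d}$. Two conditions are necessary:

$$w\ge d\quad\text{(by rank)},\qquad Lw\ge d^2\quad\text{(by Sard's theorem)}.\tag{2.2}$$

## 3. Kernel Decomposition

Consider a layer of width $w$ between two layers in which only $d$ units have nonzero gain. Its frozen matrices reduce to $W\in\mathbb R^{w\times d}$ and $W'\in\mathbb R^{d\times w}$. Split $W=[W_a,W_b]$ after the $k$th column, and give the first $k$ inputs the gain $1/\alpha$. The resulting *block* computes

$$\big[\ \alpha^{-1}W'\mathrm{diag}(\mathbf g)W_a,\ \ W'\mathrm{diag}(\mathbf g)W_b\ \big].\tag{3.1}$$

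Let $J$ be its Jacobian in $\mathbf g$. The tangent kernel $JJ^\top$ has the same nonzero spectrum as

$$J^\top J=\frac{V}{\alpha^2}+G,\qquad V=(W'^\top W')\circ(W_aW_a^\top),\quad G=(W'^\top W')\circ(W_bW_b^\top),$$

where $\circ$ is the entrywise product.

If $w>kd$, some $\mathbf g^0\ne0$ satisfies $W'\mathrm{diag}(\mathbf g^0)W_a=0$. At $\mathbf g^0$ the block does not depend on $\alpha$, but its kernel does. For small $\alpha$, a change of order $\alpha$ in $\mathbf g$ sets the first $k$ columns at will and barely moves the others.

**Proposition 3.1 ($V$-dominated blocks).** *Let $1\le k\le d$ and $w>kd$, and let the frozen entries be independent with densities. Almost surely there are a matrix $H\in\mathbb R^{d\times(d-k)}$ and a polynomial map $B(\alpha,U)$, with $U\in\mathbb R^{d\times k}$, such that:*

1. *for $\alpha\neq0$, some choice of gains makes the block equal to $B(\alpha,U)$;*
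2. *$B(0,U)=[U,H]$.*

*The random matrix $H$ has a density. The same holds for $w=d$ and $k=1$ with a block of three frozen matrices.*

To pass from approximate to exact fits we use the anchoring argument of Du et al. (2019) and Dukler et al. (2020).

**Lemma 3.2 (Anchoring).** *Let $\Phi$ be a smooth map with Jacobian $J$. Suppose that $\lambda_{\min}(J(\theta_0)J(\theta_0)^\top)\ge s^2>0$, and that $\|J(\theta)-J(\theta_0)\|_2\le s/2$ whenever $\|\theta-\theta_0\|\le r$. If $\|\Phi(\theta_0)-y\|<sr/2$, then gradient flow on $\frac12\|\Phi-y\|^2$ from $\theta_0$ stays in this ball and converges to a solution of $\Phi(\theta)=y$.*

## 4. Main Expressivity Theory

We treat real gains and finite-precision gains in turn, under the following assumptions.

**Assumption 1.** The frozen entries are independent and each has a density.

**Assumption 2.** The frozen entries are independent $N(0,1/w)$.

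### Real gains

**Theorem 4.1 (Universality at every width).** *Let Assumption 1 hold. Suppose that either*

- *$w>d$ and $L\ge2\lceil d/k\rceil+7$, where $k=\min\{d,\lfloor (w-1)/d\rfloor\}$; or*
- *$w=d$ and $L\ge3d+7$.*

*Then the following hold almost surely.*

1. *Every real $d\times d$ matrix equals $M(\mathbf g)$ for some real gains $\mathbf g$.*
2. *A frozen network (1.1) of width $w$ and depth $\ell(L+1)$ can be tuned to reproduce, in its first $d$ units, any ReLU network of depth $\ell$ and width at most $d$ on any bounded subset of $\mathbb R^d$.*

One draw of the frozen weights serves all targets, including those with singular weight matrices. For $d\le w\le d^2$ the required depth is $O(d^2/w)$. Hence the conditions (2.2) are also sufficient, up to a constant factor in the depth.

### Finite-precision gains

The proof of Theorem 4.1 takes $\alpha$ very small. The next result shows that high precision cannot be avoided in narrow networks.

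**Theorem 4.2 (Precision lower bound).** *Let Assumption 2 hold and let $L\ge1$ be arbitrary. Fix a set $\mathcal S$ of at most $2^b$ real numbers, where $b\ge1$ and $bw^2\le d^3/500$. With probability at least $1-e^{-d^2/432}$, every choice of gains in $\mathcal S\cup\{0\}$ gives*

$$\mathrm{cond}\,M(\mathbf g)\ge\exp\Big(\frac{1+Ld/w}{24}\Big).$$

In particular $\|M(\mathbf g)-I\|_2>1/50$. An inactive ReLU acts as a zero gain, so the bound also holds for the Jacobian of the nonlinear network on each of its linear regions, whatever the real shifts. At width $O(d)$, a gain must therefore carry $\Omega(d)$ bits.

**Theorem 4.3 (Logarithmic precision).** *For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Let Assumption 2 hold and let*

$$C_\delta\,d^{3/2}\sqrt{\log d}\le w\le d^2 .$$

*There is a depth $L\le C_\delta(d^2/w)\log d$ such that, with probability at least $1-\delta$, for all $A$ with $\|A\|_2\le1$ and all $\varepsilon\in(0,1)$:*

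1. *$M(\mathbf g)=A$ for some gains of magnitude at most $d^{C_\delta}$;*
2. *$\|M(\mathbf g)-A\|\le\varepsilon$ for some gains in a fixed-point format with $C_\delta\log(d/\varepsilon)$ bits.*

At this precision and with $\varepsilon=1/50$, the least sufficient width thus lies between constant multiples of $d^{3/2}/\sqrt{\log d}$ and $d^{3/2}\sqrt{\log d}$.

**Outline of the proofs.** Theorem 4.1 has three steps. (I) At $\alpha=0$, each block is a fixed matrix with $k$ free columns. (II) Matching a target with a product of such blocks reduces to an LU factorization, and two diagonal gain layers make all its pivots nonzero. (III) The kernel at this solution is positive definite, so the solution persists for small $\alpha\ne0$.

Theorems 4.2 and 4.3 compare two rates. A Gaussian layer distorts a $d$-dimensional frame at rate $d/w$. Its $w$ gains can remove a fraction $w/d^2$ of a $d\times d$ error. The two rates balance at $w=d^{3/2}$. Below that width, a large deviation bound for the distortion beats a union bound over all gains. Above it, we drive $M$ close to zero one layer at a time. The gain kernel of the remaining layers then covers a neighborhood of zero, and rescaling one layer gives every matrix.

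## 5. Related Work

**Tuning normalization layers.** The closest work is Giannou et al. (2023). They obtain width $d^2$ with two layers per target layer, and width $dk$ with $O(d/k)$ layers when skip connections are present. They also prove a parameter-counting lower bound. We reuse two of their devices: linearizing ReLUs by shifts, and solving for one layer of gains through a Khatri–Rao product.

Burkholz (2024) extends this theory to convolutional networks and studies the trade-off between depth and width. We know of no earlier proof that (2.1) is onto at any width $o(d^2)$. Daneshmand et al. (2020) show that the particular rescaling performed by Batch Normalization keeps the rank of deep random linear networks at $\Omega(\sqrt w)$. Theorem 4.2 concerns all rescalings from a fixed finite set.

**Products with diagonal factors.** Huhtanen and Perämäki (2015) factor complex matrices into circulant and diagonal ones. For unitary matrices with tunable phases, Girouard and Quesada (2026) give a construction with Fourier mixers, and Saygin et al. (2020) give numerical evidence for random mixers. Álvarez-Vizoso and Barral (2025) stress that a sufficient parameter count does not imply that all targets are reached. These works use complex diagonal entries. The factorization in step (II) is classical in spirit and is related to the in-place computation of linear maps (Burckel et al., 2014).

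**Kernels and random products.** Rescaling a model whose output vanishes is the mechanism of lazy training (Chizat et al., 2019). Our layerwise correction is a nonlinear relative of the randomized Kaczmarz method (Strohmer and Vershynin, 2009), and we analyze it by Gaussian conditioning as in Bayati and Montanari (2011). The lower bound uses the QR description of Gaussian products (Newman, 1986).

## 6. Discussion

Normalization parameters make a plain random network universal with no overhead in width. Narrowness is paid for in precision: for Gaussian weights, logarithmic precision is possible only from width about $d^{3/2}$ onward.

Three questions remain. We do not prove that $d^3/w^2$ bits suffice when $d\le w\ll d^{3/2}$. Theorem 4.2 constrains Jacobians, so it does not exclude uniform approximation by networks whose activation patterns switch rapidly. Finally, our gradient flows start from constructed points, and we make no claim about training from a random initialization.

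# Appendix

Appendix A proves the statements of Section 3. Appendices B, C and D prove the three theorems, and Appendix E proves the lemmas used in Appendix D.

## A. Kernel Decomposition Proofs

**Proof of Proposition 3.1.** Let $w>kd$. The linear map $\mathbf g\mapsto W'\mathrm{diag}(\mathbf g)W_a$ sends the $i$th basis vector to the product of the $i$th column of $W'$ and the $i$th row of $W_a$. For a suitable choice of weights, these products include the standard basis of $\mathbb R^{d\times k}$. A maximal minor of the map is therefore a nonzero polynomial, and the map is onto almost surely.

Choose a linear right inverse $\psi$ and a nonzero kernel vector $\mathbf g^0$, measurably in $(W',W_a)$. With $\mathbf g=\mathbf g^0+\alpha\psi(U)$, the block (3.1) equals

$$B(\alpha,U)=\big[U,\ H+\alpha W'\mathrm{diag}(\psi(U))W_b\big],\qquad H=W'\mathrm{diag}(\mathbf g^0)W_b .$$

Almost surely $W_ae_1$ has no zero entry and any $d$ columns of $W'$ are independent. The vector $\mathrm{diag}(\mathbf g^0)W_ae_1$ is then a nonzero element of $\ker W'$, so $\mathbf g^0$ has more than $d$ nonzero entries. Hence $W'\mathrm{diag}(\mathbf g^0)$ has rank $d$. It is independent of $W_b$, so $H$ has a density.

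Now let $w=d$, and consider the block $W''D'W'\mathrm{diag}(\mathbf g)WD$. Write $(W'')^{-1}U=(u_1,u')\in\mathbb R\times\mathbb R^{d-1}$. Take $D=\mathrm{diag}(1/\alpha,I)$ and $D'=\mathrm{diag}(\alpha u_1,I)$, and let $\mathbf g$ be the unique solution of $W'\mathrm{diag}(\mathbf g)We_1=(1,\alpha u')$. Then

$$W'\mathrm{diag}(\mathbf g)W=\begin{pmatrix}1&h^\top\\ \alpha u'&H'\end{pmatrix},\qquad B(\alpha,U)=W''\begin{pmatrix}u_1&\alpha u_1h^\top\\ u'&H'\end{pmatrix},$$

where $h$ and $H'$ are affine in $\alpha u'$. At $\alpha=0$ the vector $\mathbf g$ almost surely has no zero entry, so $H'$ is invertible. Therefore $H=W''\binom{0}{H'}$ has a density. ∎

**Proof of Lemma 3.2.** Put $e=\Phi(\theta)-y$. Inside the ball, $\|\dot\theta\|=\|J^\top e\|\ge s\|e\|/2$. Thus, while $e\neq0$,

$$\frac{d}{dt}\|e\|=-\frac{\|\dot\theta\|^2}{\|e\|}\le-\frac s2\|\dot\theta\|\le-\frac{s^2}4\|e\| .$$

The path has length at most $2\|e(0)\|/s<r$. So it stays in the ball and converges, and $e\to0$. ∎

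## B. Proof for Real Gains

We chain blocks so that consecutive ones share a gain layer with $d$ units in use. Any diagonal matrix can be absorbed into such a layer. Distinct blocks have independent frozen weights. When $w=d$ we put $k=1$.

**Lemma B.1 (Steering).** *Let $1\le q\le d$ and $m=\lceil q/k\rceil$. Almost surely, a chain of $m+1$ blocks, with a gain layer at each end, has the following property. For all $X,Y\in\mathbb R^{d\times q}$ of rank $q$, it can be tuned to an invertible matrix $S$ with $SX=Y$.*

**Proof.** *Step I: the chain at $\alpha=0$.* Number the blocks $0,\dots,m$. Draw auxiliary Gaussian matrices $\bar U_j$ and put

$$P_j=[\bar U_j,H_j]\cdots[\bar U_0,H_0].$$

The tuple $(P_0,\dots,P_m)$ has a joint density. For $1\le j\le m$, let $K_j$ consist of the first $k$ rows of $P_{j-1}$. Let $K$ consist of the first $q$ rows $c_1^\top,\dots,c_q^\top$ of the stack of $K_1,\dots,K_m$.

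Almost surely every $P_j$ is invertible, and all square minors of $K$ and of $\tilde K=KP_m^{-1}$ are nonzero. By Fubini's theorem, for almost all frozen weights we can fix $\bar U_j$ with these properties. The rest of the argument is deterministic.

For arbitrary $V_j\in\mathbb R^{d\times k}$, the choice $U_j=\bar U_j+P_jV_j$ gives $[U_j,H_j]=P_j(I+V_jK_j)P_{j-1}^{-1}$. With $U_0=\bar U_0$, the product of the blocks is

$$P_m(I+V_mK_m)\cdots(I+V_1K_1).$$

Matrices of the form $I+VK_j$ are closed under multiplication. Hence for any vectors $v_1,\dots,v_q$ we can realize

$$P_m(I+v_qc_q^\top)\cdots(I+v_1c_1^\top),\tag{B.1}$$

with the $U_j$ depending polynomially on the $v_i$.

*Step II: solving the limit problem.* For diagonal $D,D'$, put $X'=DX$ and $Y'=P_m^{-1}D'Y$. For $0\le i\le q$, let $\Omega_i$ consist of the first $i$ rows of $KX'=KDX$ and the last $q-i$ rows of $KY'=\tilde KD'Y$.

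We claim that $\det\Omega_i$ is a nonzero polynomial in $(D,D')$. Let $D$ be the indicator of $i$ independent rows of $X$. The minors of $K$ are nonzero, so the first $i$ rows of $\Omega_i$ have rank $i$. Let the columns of $N$ be a basis of their kernel. Then $YN$ has rank $q-i$. If $D'$ is the indicator of $q-i$ independent rows of $YN$, the last $q-i$ rows of $\Omega_i$ are injective on that kernel. This proves the claim.

We can therefore fix invertible real $D,D'$ for which all $\Omega_i$ are invertible. The leading principal minors of $(KX')(KY')^{-1}$ equal $\det\Omega_i/\det\Omega_0$, so they are nonzero. By LU factorization this matrix equals $\Lambda\Upsilon^{-1}$, with $\Lambda$ unit lower triangular and $\Upsilon$ invertible upper triangular. Define

$$Z=\Lambda^{-1}KX'=\Upsilon^{-1}KY',\qquad [v_1,\dots,v_q]=(Y'-X')Z^{-1}.$$

Then $c_i^\top v_j=\Upsilon_{ij}-\Lambda_{ij}$. Let $z_i^\top$ be the rows of $Z$, and put $X_i=X'+\sum_{j\le i}v_jz_j^\top$. We have

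$$c_i^\top X_{i-1}=\sum_{j\le i}\Lambda_{ij}z_j^\top-\sum_{j<i}\Lambda_{ij}z_j^\top=z_i^\top .$$

Hence $X_i=(I+v_ic_i^\top)X_{i-1}$, and $X_q=Y'$. So (B.1) maps $DX$ to $D'Y$. It is invertible because $1+c_i^\top v_i=\Upsilon_{ii}\ne0$.

*Step III: anchoring.* Put

$$\Phi_\alpha(U_1,\dots,U_m)=B_m(\alpha,U_m)\cdots B_1(\alpha,U_1)\,B_0(\alpha,\bar U_0)\,DX .$$

Step II gives a point $U^*$ with $\Phi_0(U^*)=D'Y$. The formulas for $U^*$ are smooth in $Y'$ near its given value, so $\Phi_0$ has a smooth local right inverse. Its tangent kernel at $U^*$ is therefore positive definite.

The map $\Phi_\alpha(U)$ is polynomial in $(\alpha,U)$. For every sufficiently small radius, Lemma 3.2 thus applies to $\Phi_\alpha$ at $U^*$ once $\alpha\ne0$ is small enough. It gives an exact solution so close to $U^*$ that the product of the blocks is still invertible. Multiplying this product by $D'^{-1}$ on the left and by $D$ on the right gives $S$. ∎

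**Proof of Theorem 4.1.** In the first gain layer, the last gain layer and any surplus layers, use only the first $d$ units. The matrices $W_0,W_L$ and the surplus layers then contribute fixed invertible $d\times d$ factors, which we absorb into the target $A$.

Let $r=\mathrm{rank}\,A$. The case $r=0$ is trivial, and the case $r=d$ is Lemma B.1 with $X=I$.

Otherwise, use a first chain to obtain an invertible $S_1$ that maps a basis of $\ker A$ to $e_{r+1},\dots,e_d$. The first $r$ rows of $S_1$ form a matrix $S_1'$ with kernel $\ker A$. Hence $A=YS_1'$ for some $Y\in\mathbb R^{d\times r}$ of rank $r$. Use a second chain to obtain $S_2$ with $S_2[e_1,\dots,e_r]=Y$. Then

$$A=S_2\,\mathrm{diag}(I_r,0)\,S_1 .$$

The number of blocks is $n=\lceil(d-r)/k\rceil+\lceil r/k\rceil+2$. If $w>d$, they use $2n+1\le2\lceil d/k\rceil+7$ gain layers. If $w=d$, they use $3n+1=3d+7$. Only finitely many chains occur as $r$ varies, so Lemma B.1 holds for all of them almost surely. This proves part 1.

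For part 2, pad each target layer to the form $x\mapsto\sigma(Ax+a)$ on $\mathbb R^d$, and assign $L+1$ frozen layers to it. In the first $L$, choose the gains from part 1 and choose shifts that make all pre-activations positive on the bounded set of inputs. In the last, give the first $d$ units gain one. Their pre-activation is $Ax$ plus a constant, which the shift changes to $a$. Give the other units zero gain and shift. The outputs are again bounded, so the construction can be repeated. ∎

## C. Proof of the Precision Lower Bound

Let $p=\lfloor d/2\rfloor\ge d/3$. For a matrix $X$ with $d$ independent columns, let $r_1,\dots,r_d>0$ be the diagonal entries of $R$ in the QR factorization $X=QR$. Define

$$\chi(X)=\prod_{i=1}^p\frac{r_{p+i}}{r_i}.$$

Then $\chi(BX)=\chi(BQ)\chi(X)$. Each $r_i$ lies between the extreme singular values of $X$, so $\chi(X)\ge(\mathrm{cond}\,X)^{-p}$.

*Gaussian factors.* Let $W$ be Gaussian with $n\ge d$ rows, and let $Q$ be fixed with orthonormal columns. In the QR factorization of $WQ$, the orthonormal factor is uniformly distributed and independent of the $r_i$. Up to a common scale, the $r_i$ are independent chi variables with $\nu_i=n-i+1$ degrees of freedom. Since $(\log\Gamma)''(x)\ge1/x$,

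$$\mathbb E\Big(\frac{r_{p+i}}{r_i}\Big)^{p/2}=\frac{\Gamma(\nu_i/2-p/4)^2}{\Gamma(\nu_i/2-p/2)\,\Gamma(\nu_i/2)}\le e^{-p^2/(8n)} .$$

Hence $\mathbb E\,\chi(WQ)^{p/2}\le e^{-p^3/(8n)}$.

*Diagonal factors.* Let $D$ be fixed of rank at least $d$, and let $Q$ be uniform. We claim that $\mathbb E\,\chi(DQ)^p=1$.

Let $Q'$ be the first $2p$ columns of $Q$. Its law is unchanged by right multiplication with an independent uniform $O\in O(2p)$. Put $\Sigma=Q'^\top D^2Q'$, and let $O_1$ be the first $p$ columns of $O$. After this multiplication, $\chi^p$ becomes

$$(\det\Sigma)^{p/2}\,\det(O_1^\top\Sigma O_1)^{-p}.$$

For fixed $\Sigma\succ0$, this is the matrix angular central Gaussian density with respect to the uniform law of $O_1$ (Chikuse, 1990). It therefore has mean one, which proves the claim. By Jensen's inequality, $\mathbb E\,\chi(DQ)^{p/2}\le1$.

*Union bound.* Fix the gains. If some $D_l$ has rank less than $d$, then $M$ is singular and there is nothing to prove. Otherwise, conditioning on the factors one after another gives

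$$\mathbb E\,\chi(M)^{p/2}\le e^{-t},\qquad t=\frac{p^3}{8}\Big(\frac Lw+\frac1d\Big).$$

With probability at least $1-e^{-t/2}$ we therefore have $\chi(M)\le e^{-t/p}$. In that case

$$\log\mathrm{cond}\,M\ge t/p^2\ge(1+Ld/w)/24 .$$

There are at most $(2^b+1)^{Lw}\le e^{1.1bLw}$ choices of gains. Moreover $t/2\ge(Ld^3/w+d^2)/432$, while $1.1\,bLw\le Ld^3/(432w)$. A union bound proves Theorem 4.2. ∎

## D. Proof for Logarithmic Precision

Put $\rho=w/d^2\le1$ and $\eta=d^3/w^2$, so that $d/w=\eta\rho$. We take $L=L_1+L_2$ with $L_i=\lceil C_i\rho^{-1}\log d\rceil$. The constant $C_2$ is absolute, and $C_1$ depends on $\delta$.

We choose $C_\delta$ last. We may therefore assume that $d$ is large and that $\eta$ and $Ld/w$ are as small as needed. In particular $L\le d$. Below, $o(1)$ refers to $d\to\infty$.

### Backward frames

Define $Y_L=W_L^\top$ and $Y_l=W_l^\top Y_{l+1}$ for $0\le l<L$. For $Y\in\mathbb R^{w\times d}$, let $y_i^\top$ be its rows and let $P$ be the orthogonal projector onto its column space. Put $P^\perp=I-P$ and $Y^+=Y(Y^\top Y)^{-1}$. Call $Y$ *regular* if:

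- (i) its singular values lie in $[1/2,2]$;
- (ii) $P_{ii}\le1/2$ for all $i$;
- (iii) for every $B\in\mathbb R^{d\times d}$, at least $cw$ rows satisfy $\|B^\top y_i\|\ge c\|B\|/\sqrt w$.

**Lemma D.1.** *With probability $1-o(1)$, all of $Y_1,\dots,Y_L$ are regular.*

Condition on $Y_0,\dots,Y_L$. By Gaussian conditioning we may write

$$W_l=Y_{l+1}^+Y_l^\top+P_{l+1}^\perp\tilde W_l\qquad(0\le l<L),$$

where the $\tilde W_l$ are independent Gaussian matrices with the original laws.

### Layerwise correction

We choose $D_1,D_2,\dots$ in order. Write

$$D_lW_{l-1}\cdots D_1W_0=Q_lR_l,\qquad T_l=Y_l^\top Q_l,$$

where $Q_l$ has orthonormal columns and $Q_0=R_0=I$. If all later gains equal one, the network matrix is $T_lR_l$. Before conditioning, $\mathbb E\|T_0\|^2=1/\rho$.

To describe one step, write $T=T_l$, $R=R_l$, $Y=Y_{l+1}$ and $D=D_{l+1}$. Then

$$X:=W_lQ_l=Y^+T+P^\perp\Gamma,\tag{D.1}$$

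where $\Gamma=\tilde W_lQ_l$ has independent $N(0,1/w)$ entries and is independent of the past. We take $Q_{l+1}=DX(X^\top D^2X)^{-1/2}$, so the next state is

$$T'=Y^\top DX(X^\top D^2X)^{-1/2},\qquad R'=(X^\top D^2X)^{1/2}R .$$

Let $\gamma_i^\top$ be the rows of $\Gamma$, and let $\zeta_i$ be auxiliary independent $N(0,1/w)$ variables. For a step size $\tau\ge0$ we set

$$D=I+\Delta,\qquad\Delta_{ii}=-\tau\,\mathrm{sign}\Big(y_i^\top T\gamma_i+\frac{\|T\|}{\sqrt w}\zeta_i\Big).$$

**Lemma D.2 (One step).** *There is an absolute constant $c_1>0$ with the following property. Let $K\ge1$, $\theta=c_1/K$ and $\eta\le c_1\theta$, and let $Y$ be regular. Expectations are over $\Gamma$ and $\zeta$.*

1. *If $0<\|T\|^2\le K/\rho$ and $\frac12\theta\rho\|T\|\le\tau\le\theta\rho\|T\|$, then $\mathbb E\|T'\|^2\le(1-c\theta\rho)\|T\|^2$.*
2. *If $\tau=0$, then $\mathbb E\|T'\|^2\le(1+Cd/w)\|T\|^2$ and $\mathbb E\|R'^{-1}\|^2\le(1+Cd/w)\|R^{-1}\|^2$.*
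3. *In both cases, $\Xi=\|R\|^2+\|R^{-1}\|^2+\rho^{-1}\|TR\|^2$ satisfies $\mathbb E\,\Xi'\le(1+C\rho)\,\Xi$.*

### The gain kernel

Once the first $L_1$ layers are chosen, give the remaining layers the gains $1+h$ and put

$$\Phi(h)=W_LD_L\cdots D_{L_1+1}W_{L_1}Q_{L_1}.$$

Then $\Phi(0)=T_{L_1}$ and $M=\Phi(h)R_{L_1}$.

**Lemma D.3.** *For suitable absolute constants $C_2,C_3$, the following holds with probability $1-o(1)$. On the ball $\|h\|\le d^{-5}$, the map $\Phi$ is $d^{C_3}$-Lipschitz, and it attains every matrix within distance $d^{-C_3}$ of $T_{L_1}$.*

**Proof of Theorem 4.3.** Let $K=20/\delta$ and $\varepsilon_0=d^{-C_3-2}$. In each of the first $L_1$ steps, choose $\tau$ as follows.

- If $\|T\|^2>K/\rho$, declare failure and use $\tau=0$ from then on.
- If $\|T\|\le\varepsilon_0$, use $\tau=0$.
- Otherwise, let $\tau$ be the largest power of two not exceeding $\theta\rho\|T\|$.

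We work on the event of Lemma D.1. Until failure, Lemma D.2 gives

$$\mathbb E\|T'\|^2\le(1-c\theta\rho)\|T\|^2+2\varepsilon_0^2 .$$

Thus $\|T_l\|^2+2\varepsilon_0^2(L_1-l)$, stopped at failure, is a nonnegative supermartingale. By the maximal inequality, failure has probability at most $2/K$. For $C_1$ large enough,

$$\mathbb E\big[\|T_{L_1}\|^2;\ \text{no failure}\big]\le(1-c\theta\rho)^{L_1}/\rho+2L_1\varepsilon_0^2\le3d\varepsilon_0^2 .$$

Also $\mathbb E\,\Xi_0=2d+\rho^{-2}\le3d$, so $\mathbb E\,\Xi_{L_1}\le3d\,e^{C\rho L_1}$.

By Markov's inequality, with probability at least $1-\delta$ the conclusion of Lemma D.3 holds together with

$$\|T_{L_1}\|\le d^{-C_3-1},\qquad\|R_{L_1}\|\le d^{C_4},\qquad \|R_{L_1}^{-1}\|\le d^{C_4},$$

where $C_4$ depends only on $\delta$. This event does not depend on the target.

Let $\beta$ be the largest power of two not exceeding $\frac12d^{-C_3-C_4}$. If $\|A\|_2\le1$, the matrix $\beta AR_{L_1}^{-1}$ lies within $d^{-C_3}$ of $T_{L_1}$. It therefore equals $\Phi(h)$ for some $\|h\|\le d^{-5}$. Multiplying the last layer of gains by $1/\beta$ gives $M=A$. This proves part 1.

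The gains in the first $L_1$ layers are $1$ or $1\pm\tau$, where $\tau\ge\theta\rho\varepsilon_0/2$ is a power of two. They need no rounding. Round the entries of $h$ toward zero to multiples of $2^{-j}$. This changes $M$ by at most $\beta^{-1}d^{C_3+C_4}\sqrt{Lw}\,2^{-j}$, which is below $\varepsilon$ for some $j=O_\delta(\log(d/\varepsilon))$. This proves part 2. ∎

## E. Proofs of the Lemmas from Appendix D

We use two standard facts, valid when $d\le cw$.

**(F1)** With probability at least $1-e^{-cw}$, a uniformly random $d$-dimensional subspace of $\mathbb R^w$ satisfies $\|x\|_1\ge c\sqrt w\|x\|$ for all its vectors $x$ (Szarek, 1978).

**(F2)** Let $w\Omega$ be a standard $d\times d$ Wishart matrix with $w-d$ degrees of freedom. Then $\mathbb E\,\Omega^{-1}=\frac{w}{w-2d-1}I$. The tail bounds for extreme singular values (Davidson and Szarek, 2001; Chen and Dongarra, 2005) give

$$\mathbb E\|\Omega^{-1}-I\|_2^2\le Cd/w,\qquad\mathbb E\|\Omega^{-1}\|_2^4\le C,\qquad\mathbb P(\|\Omega^{-1}\|_2>2)\le e^{-cw}.$$

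**Proof of Lemma D.1.** For a fixed unit vector $\xi$, the quantity $\|Y_l\xi\|^2$ is a product of at most $L$ independent $\chi^2_w/w$ variables. These satisfy $\mathbb E(\chi_w^2/w)^t\le e^{C(t^2+|t|)/w}$ for $|t|\le w/4$. The product therefore leaves $[3/4,5/4]$ with probability at most $2e^{-cw/L}$. Since $w/L$ is at least a large multiple of $d$, a union bound over $l$ and over a $\frac14$-net of size $9^d$ gives (i).

The column space of $Y_l$ is uniformly distributed. Hence $P_{ii}$ has law $\mathrm{Beta}(d/2,(w-d)/2)$ and exceeds $1/2$ with probability at most $e^{-cw}$. This gives (ii).

For (iii), apply (F1) and (i) to $YB\xi$, and average over a standard Gaussian $\xi$. Since $\mathbb E\|B\xi\|\ge\|B\|/\sqrt3$, we obtain $\sum_i\|B^\top y_i\|\ge c\sqrt w\|B\|$. Also $\sum_i\|B^\top y_i\|^2\le4\|B\|^2$. The Paley–Zygmund inequality for a uniformly random index gives (iii). ∎

**Proof of Lemma D.2.** Put $\kappa=\tau/\|T\|$, with $\kappa=0$ if $\tau=0$. The hypotheses give $\kappa\le\theta\rho$ and $\tau^2\le c_1\theta\rho$. By (D.1),

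$$Y^\top DX=T+F+O,\qquad F=Y^\top\Delta P^\perp\Gamma,\qquad O=Y^\top\Delta Y^+T .$$

We will use the symmetry $(\Gamma,\zeta)\mapsto(-\Gamma,-\zeta)$. Under it, $F$ is even, while $\Delta$ and $O$ are odd. The inner product of an even and an odd matrix has mean zero. We also have $\|OR\|\le4\tau\|TR\|$ for every $R$.

*Moments of $F$.* Suppose $\tau>0$, and let $a_i=\|T^\top y_i\|$. A Gaussian computation gives

$$\mathbb E\,\Delta_{ii}\gamma_i=-\kappa_iT^\top y_i,\qquad\kappa_i=\frac{\tau\sqrt{2/\pi}}{\sqrt{wa_i^2+\|T\|^2}}\le\kappa .$$

Different rows are independent, so

$$\mathbb EF=-\Theta T,\qquad \Theta=\sum_i(1-P_{ii})\kappa_iy_iy_i^\top\succeq0 .$$

Properties (ii) and (iii) give

$$\langle T,\Theta T\rangle=\sum_i(1-P_{ii})\kappa_ia_i^2\ge c\kappa\|T\|^2.\tag{E.1}$$

The matrix $Y^\top\Delta\Gamma R$ is a sum of independent terms $y_i\Delta_{ii}\gamma_i^\top R$. Its mean has norm at most $4\kappa\|TR\|$, and its total variance is at most $4\tau^2(d/w)\|R\|^2$. In addition, $\mathbb E\|Y^\top\Delta P\Gamma R\|^2\le4\tau^2\mathbb E\|P\Gamma R\|^2=4\tau^2(d/w)\|R\|^2$. Therefore

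$$\mathbb E\|FR\|^2\le C\kappa^2\|TR\|^2+C\tau^2\frac dw\|R\|^2,\qquad\mathbb E\|F\|^2\le\frac{C\kappa^2}{\rho}\|T\|^2.\tag{E.2}$$

*The normalizing factor.* Put $\Omega=\Gamma^\top P^\perp\Gamma$ and $N=P^\perp\Gamma\Omega^{-1}$. Then $\Omega$ is as in (F2), $N$ is odd, $N^\top N=\Omega^{-1}$ and $N^\top X=I$. Since $N^\top D^{-1}$ is a left inverse of $DX$, and $\Delta^2=\tau^2I$,

$$(X^\top D^2X)^{-1}\preceq N^\top D^{-2}N,\qquad D^{-1}=\frac{I-\Delta}{1-\tau^2}.\tag{E.3}$$

For $\tau=0$, this and (F2) prove part 2.

*Part 1.* Let $x^2=\mathbb E\|(T+F)N^\top\|^2$. Expanding gives

$$x^2=\frac{w\|T\|^2}{w-2d-1}-2\langle T,\Theta T\rangle+2\,\mathbb E\langle T(\Omega^{-1}-I),F\rangle+\mathbb E\,\mathrm{tr}(F\Omega^{-1}F^\top).$$

We bound the third term by Cauchy–Schwarz. For the last term, split on the event $\|\Omega^{-1}\|_2\le2$ and use $\|F\|\le2\tau\|\Gamma\|$ on its complement. By Hölder's inequality and (F2), that term is at most $2\mathbb E\|F\|^2+C\tau^2$. Now (E.1) and (E.2) give

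$$\frac{x^2}{\|T\|^2}\le1+C\eta\rho-c\kappa+C\kappa\sqrt\eta+\frac{C\kappa^2}\rho\le1-c'\theta\rho$$

for an absolute $c'>0$, provided $c_1$ is small.

By (E.3), $(1-\tau^2)\|T'\|$ is at most the norm of

$$(T+F+O)N^\top(I-\Delta)=\big[(T+F)N^\top-ON^\top\Delta\big]+\big[ON^\top-(T+F)N^\top\Delta\big].$$

The first bracket is odd and the second is even. Since $\mathbb E\|ON^\top\|^2\le C\tau^2\|T\|^2$ and $x\le\|T\|$,

$$(1-\tau^2)^2\,\mathbb E\|T'\|^2\le(x+C\tau^2\|T\|)^2+C\tau^2\|T\|^2 .$$

Hence $\mathbb E\|T'\|^2\le x^2+C\tau^2\|T\|^2$. As $\tau^2\le c_1\theta\rho$, part 1 follows for small $c_1$.

*Part 3.* The matrix $N^\top\Delta N$ is odd, so (E.3) and (F2) give

$$\mathbb E\|R'^{-1}\|^2\le(1+C\rho)\|R^{-1}\|^2 .$$

Next, $\|R'\|=\|DXR\|$. The even part of $DXR$ is $Y^+TR+\Delta P^\perp\Gamma R$, and its odd part is $P^\perp\Gamma R+\Delta Y^+TR$. Therefore

$$\mathbb E\|R'\|^2\le(2\|TR\|+\tau\|R\|)^2+(\|R\|+2\tau\|TR\|)^2\le(1+C\rho)\|R\|^2+C\|TR\|^2 .$$

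Finally, $T'R'=(T+F+O)R$. Using parity, $\Theta\succeq0$, (E.2) and $d/w\le\rho$, we get

$$\mathbb E\|T'R'\|^2\le\|TR\|^2+\mathbb E\|FR\|^2+\mathbb E\|OR\|^2\le(1+C\rho)\|TR\|^2+C\rho^2\|R\|^2 .$$

Adding the three bounds, with weight $\rho^{-1}$ on the last, proves part 3. ∎

**Proof of Lemma D.3.** *Derivative bounds.* Every product $W_{l'}\cdots W_l$ of consecutive frozen matrices has expected squared norm at most $w\le d^2$. By Markov's inequality, with probability $1-o(1)$ all these products have norm at most $d^3$.

Expand $\Phi(h)$ in $h$. There are at most $L^j\le d^j$ terms of degree $j$, and each is a $j$-linear map of norm at most $d^{3(j+1)}$. On the ball $\|h\|\le d^{-5}$, the first two derivatives of $\Phi$ are therefore bounded by $d^{C}$.

*The least eigenvalue.* Continue the recursion of Appendix D with $\tau=0$, restarting the factor $R$ at the identity at time $L_1$. Denote the restarted factor by $S_l$. The input to gain layer $l+1$ is then

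$$X_{l+1}=(Y_{l+1}^+T_l+P_{l+1}^\perp\Gamma)S_l .$$

Let $x_{li}^\top$ and $y_{li}^\top$ be the rows of $X_l$ and $Y_l$. The Jacobian $J$ of $\Phi$ at $0$ satisfies

$$\|J^\top Z\|^2=\sum_{l>L_1}\sum_{i=1}^w(y_{li}^\top Zx_{li})^2 .$$

On the event of Lemma D.1, Lemma D.2 gives $\mathbb E\|S_l^{-1}\|^2\le d(1+Cd/w)^L\le2d$. With probability $1-o(1)$, we thus have $\|S_l^{-1}\|\le d^2$ for all $l$.

Fix $Z$ with $\|Z\|=1$, and consider one layer. Condition on the past, and suppose that $Y$ is regular and $\|S^{-1}\|\le d^2$. Put $b_i=SZ^\top y_i$. The vector with entries $v_i=y_i^\top Zx_i$ is Gaussian, with covariances $P^\perp_{ij}\langle b_i,b_j\rangle/w$. By (iii), there is a set $\mathcal I$ of at least $cw$ indices on which $\|b_i\|\ge cd^{-2}/\sqrt w$.

The vector $u=(\sqrt w\,v_i/\|b_i\|)_{i\in\mathcal I}$ has covariance $I-P_{\mathcal I\mathcal I}\circ\Sigma$, where $\Sigma$ is a Gram matrix of unit vectors. The subtracted matrix is positive semidefinite and has trace at most $d$. So the covariance has at least $cw-2d$ eigenvalues that are at least $1/2$.

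Whatever the mean of $u$, it follows that $\mathbb P(\|u\|\le1)\le e^{-cw}$. If $\|u\|>1$, then $\|v\|\ge cd^{-2}/w\ge d^{-5}$. Applying this to the $L_2$ layers in turn gives

$$\mathbb P\big(\|J^\top Z\|<d^{-5},\ \text{all }Y_l\text{ regular},\ \text{all }\|S_l^{-1}\|\le d^2\big)\le e^{-cwL_2}\le e^{-cC_2d^2\log d}.$$

The unit sphere of $\mathbb R^{d\times d}$ has a net of radius $\frac12d^{-5-C}$ with $e^{O(d^2\log d)}$ points. For a large absolute $C_2$, a union bound over this net and the bound $\|J\|_2\le d^C$ give

$$\lambda_{\min}(JJ^\top)\ge d^{-10}/4$$

with probability $1-o(1)$.

*Conclusion.* By the bound on the second derivative, Lemma 3.2 applies with $s=d^{-5}/2$ and $r=d^{-5-C}/4$. This proves the lemma for a sufficiently large absolute $C_3$. ∎
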